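\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Restless bandits for treatment adherence:\\
Whittle indexability via capped belief dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ni\~no-Mora and Pellitero Garc\'{\i}a that their belief-state restless bandit for treatment adherence is threshold-indexable, with a closed-form Whittle index equal to the marginal productivity index. The original proof verifies partial conservation laws and then invokes a general verification theorem. Here the passive belief update is capped at the threshold, and a single series along the capped trajectories solves the optimality equation. Threshold optimality, indexability, and the index formula are all read off from this series, and no external result is used. The series also converges without discounting. It therefore proves the long-run average theorem as well, and extends it from the invariant core to the whole belief interval.
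\end{abstract}

\section{Introduction}
\label{s:intro}

A health service that supports treatment \emph{adherence} can contact only a few of its patients in each period, and so it needs a rule for ranking them. \citet{nmpg26} formulate this task as a \emph{restless multi-armed bandit problem} \citep{whit88}. A patient's state is the probability of nonadherence, which follows an affine recursion until an intervention resets it. Their main result (Theorem~2, with the formula in Proposition~4) says that the discounted single-patient problem is \emph{threshold-indexable}, and that its Whittle index is an explicit piecewise-affine function equal to the \emph{marginal productivity} (MP) index.

Their proof evaluates four performance metrics for every belief and every threshold, in four regimes. It checks three partial conservation law (PCL) conditions, one of them a Lebesgue--Stieltjes identity, and concludes by the verification theorem of \citet{nm20}. Their long-run average result (Theorem~3) needs four further conditions and the transfer theorem of \citet{nm26}.

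The proof below starts from a different observation. If the controller is indifferent at belief $z$ and intervenes above it, then all beliefs above $z$ are worth the same as $z$. This suggests replacing the control problem by an \emph{uncontrolled} system whose belief is capped at $z$. Reward differences in that system form a geometrically convergent series, and splitting off its first term gives the optimality equation of the original problem.

\paragraph{Contributions}
The paper provides (i) a self-contained proof of the discounted theorem for all beliefs and all real prices, including the closed form, the identity with the MP index, and the optimal thresholds; and (ii) a proof of the average-criterion theorem from the same two lemmas, valid also outside the invariant core. The model and the index formulas are those of \citet{nmpg26}. What is added is the argument and the extension in (ii).

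\subsection{Related work: reset bandits and routes to indexability}
\label{s:related}

The closest earlier model is the web-crawling bandit of \citet{ab18}, which is equivalent to the adherence model on part of the belief interval (Remark~\ref{rem:crawl}). They obtain its average-reward index through monotonicity and convexity of the discounted value function, a vanishing-discount limit, and the evaluation of a renewal cycle. PCL treatments of that model appear in \citet{nm20,nm26}. Closed-form indices for other reset models are given by \citet{gma05} for machine maintenance, by \citet{lwz11} for reset processes, and by \citet{tm19} for age of information. \citet{am22} prove indexability of finite-state bandits with controlled restarts and compute the index by an algorithm. \citet{apz26} study threshold structure in partially observed restart problems.

The usual dynamic programming route, exemplified by \citet{lz10}, derives properties of an implicitly defined value function, studies how they change with the price, and evaluates policies to find the index. Here the value function and the index are written down together at the outset, which makes those steps unnecessary. Two ingredients are classical. One is verification by a telescoping sum; see, e.g., \citet{put94}. The other is the restart-in-state problem by which \citet{kv87} characterize the Gittins index: the capped system is that problem for the passive dynamics, with restart state $z$.

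Section~\ref{s:model} recalls the model and the definitions. Section~\ref{s:disc} proves the discounted theorem, Section~\ref{s:avg} treats the average criterion, and Section~\ref{s:concl} closes the paper.

\section{Single-patient model, indexability, and MP index}
\label{s:model}

Indexability is a property of one patient at a time. Fix a reward $r>0$ and lapse and recovery probabilities $p,q>0$ with $\rho\triangleq1-p-q>0$. For $x\in\R$ put
\[
h(x)\triangleq p+\rho x,\qquad z_\infty\triangleq\frac{p}{1-\rho}\in(0,1),
\]
and let $h_t$ be the $t$-th iterate of $h$. Then $h(x)-x$ has the sign of $z_\infty-x$, and $h_t(0)=z_\infty(1-\rho^t)$.

In period $t=0,1,\ldots$ the patient has belief $X(t)\in[0,1]$ and receives action $A(t)\in\{0,1\}$. At belief $x$, the passive action earns $R(x,0)=r(1-x)$ and leads to $h(x)$. The active action earns $R(x,1)=r$ and leads to $p=h(0)$. Policies $\pi$ are nonanticipative and may be randomized. For $0<\beta<1$ let
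\[
F(x,\pi)\triangleq\Ex_x^\pi\sum_{t\geqslant0}\beta^tR(X(t),A(t)),
\qquad
G(x,\pi)\triangleq\Ex_x^\pi\sum_{t\geqslant0}\beta^tA(t).
\]
For $\lambda\in\R$, the \emph{$\lambda$-price problem} is to maximize $F(x,\pi)-\lambda G(x,\pi)$. An action is \emph{optimal at $x$} if some policy that is optimal from $x$ begins with it.

The model is \emph{indexable}, with \emph{Whittle index} $w$, if for all $x$ and $\lambda$
\begin{equation}
\label{eq:indexable}
\text{action 1 is optimal at }x\iff w(x)\geqslant\lambda,
\qquad
\text{action 0 is optimal at }x\iff w(x)\leqslant\lambda.
\end{equation}
The \emph{$z$-threshold policy} is active exactly at beliefs greater than $z$. An indexable model is \emph{threshold-indexable} if, at each price, some threshold policy is optimal from every initial belief.

Finally, $\langle a,z\rangle$ denotes the policy that begins with action $a$ and uses the $z$-threshold policy from period~1 on. With
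\[
f(x,z)\triangleq F(x,\langle1,z\rangle)-F(x,\langle0,z\rangle),
\qquad
g(x,z)\triangleq G(x,\langle1,z\rangle)-G(x,\langle0,z\rangle),
\]
the \emph{MP index} is $m(x)\triangleq f(x,x)/g(x,x)$, provided that $g(x,x)>0$.

\section{Verification of discounted threshold-indexability}
\label{s:disc}

In Sections~\ref{s:cap} and~\ref{s:oe} we allow any $\beta\in(0,1]$, so that both lemmas also serve the average criterion.

\subsection{Capped dynamics and the candidate index}
\label{s:cap}

For $x,z\in\R$, let $\varphi_z(x)\triangleq\min\{h(x),z\}$ be the passive update capped at $z$, and write $\varphi_z^t$ for its $t$-th iterate. Define
\begin{equation}
\label{eq:W}
W(x,z)\triangleq r\sum_{t\geqslant0}\beta^t\bigl[\varphi_z^t(x)-\varphi_z^t(0)\bigr],
\qquad
w(z)\triangleq W(z,z).
\end{equation}
Thus $W(x,z)$ is the reward that the capped system loses by starting at $x$ instead of $0$.

The map $\varphi_z$ is $\rho$-Lipschitz, so the $t$-th bracket is at most $\rho^t|x|$ in absolute value. Hence the series converges locally uniformly, and its sum is continuous in $(x,z,\beta)$. Each bracket is nondecreasing in $x$ and the first one equals $x$, so $W(\cdot,z)$ is strictly increasing.

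\begin{lemma}[Index formula]
\label{lma:w}
The function $w$ is a strictly increasing bijection of $\R$, given by
\begin{equation}
\label{eq:w}
w(z)=
\begin{cases}
\displaystyle rz+r\sum_{t\geqslant1}\beta^t\bigl(z-h_t(0)\bigr)^+, & z\leqslant z_\infty,\\[12pt]
\displaystyle \frac{rz}{1-\beta\rho}, & z\geqslant z_\infty.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
If $z\leqslant z_\infty$, then $h(z)\geqslant z$, so a trajectory that reaches the cap stays there. Thus $\varphi_z^t(z)=z$ and $\varphi_z^t(0)=\min\{h_t(0),z\}$ for $t\geqslant1$. If $z\geqslant z_\infty$, then $h$ maps $[0,z]$ into itself, so the cap has no effect and $\varphi_z^t(z)-\varphi_z^t(0)=\rho^tz$. This proves \eqref{eq:w}. Both branches are strictly increasing, and their domains share the point $z_\infty$. Since $w$ is continuous and unbounded in both directions, it is onto.
\end{proof}

\subsection{An explicit solution of the optimality equation}
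\label{s:oe}

Fix a price $\lambda\in\R$ and put $z\triangleq w^{-1}(\lambda)$, so that $\lambda=W(z,z)$. Define
\begin{equation}
\label{eq:b}
b(x)\triangleq-W(\min\{x,z\},z)=-\min\{W(x,z),\lambda\},
\qquad
\eta\triangleq r+\beta b(p),
\end{equation}
where the two forms of $b$ agree because $W(\cdot,z)$ is increasing. The corresponding action values are
\[
Q(x,1)\triangleq r-\lambda+\beta b(p),
\qquad
Q(x,0)\triangleq r(1-x)+\beta b(h(x)).
\]

\begin{lemma}[Optimality equation]
\label{lma:oe}
For every $x\in[0,1]$,
\begin{gather}
\eta+b(x)=\max\{Q(x,1),Q(x,0)\},\label{eq:oe}\\
\sgn\bigl(Q(x,1)-Q(x,0)\bigr)=\sgn(x-z)=\sgn\bigl(w(x)-\lambda\bigr).\label{eq:sign}
\end{gather}
\end{lemma}

\begin{proof}
Splitting off the term $t=0$ in \eqref{eq:W}, and using $h(0)=p$, we get
\[
W(x,z)=rx+\beta\bigl[W(\varphi_z(x),z)-W(\varphi_z(0),z)\bigr]
=rx-\beta b(h(x))+\beta b(p).
\]
Therefore
\[
Q(x,0)=\eta-W(x,z),\qquad Q(x,1)=\eta-\lambda,
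\]
and \eqref{eq:oe} follows from \eqref{eq:b}. Moreover $Q(x,1)-Q(x,0)=W(x,z)-W(z,z)$. This gives \eqref{eq:sign}, since $W(\cdot,z)$ and $w$ are strictly increasing.
\end{proof}

\subsection{Threshold-indexability and the MP index}
\label{s:main}

For $0\leqslant x<z_\infty$, write $k(x)\triangleq\min\{t\geqslant1\colon h_t(0)>x\}$. This is the time between successive interventions under the $x$-threshold policy.

\begin{theorem}[{\citealp[Theorem~2]{nmpg26}}]
\label{the:disc}
For $0<\beta<1$, the adherence model is threshold-indexable, and $w^{-1}(\lambda)$ is an optimal threshold at price $\lambda$. The Whittle index is the function $w$ in \eqref{eq:w}, and $w(x)=m(x)$ for every $x\in[0,1]$.
\end{theorem}

\begin{proof}
Let $\Delta(x,a)\triangleq\eta+b(x)-Q(x,a)$. By \eqref{eq:oe}, $\Delta(x,a)\geqslant0$, with equality exactly when $a$ maximizes $Q(x,\cdot)$. Along any trajectory,
\begin{equation}
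\label{eq:step}
R(X(t),A(t))-\lambda A(t)=\eta+b(X(t))-\beta b(X(t+1))-\Delta(X(t),A(t)).
\end{equation}
Multiply by $\beta^t$ and sum. Since $b$ is bounded on $[0,1]$, every policy $\pi$ satisfies
\begin{equation}
\label{eq:loss}
F(x,\pi)-\lambda G(x,\pi)=\frac{\eta}{1-\beta}+b(x)-\Ex_x^\pi\sum_{t\geqslant0}\beta^t\Delta(X(t),A(t)).
\end{equation}
By \eqref{eq:sign}, the last sum vanishes under the $z$-threshold policy, which is therefore optimal from every $x$. A policy that begins with $a$ falls short of the optimum by at least $\Delta(x,a)$, and $\langle a,z\rangle$ falls short by exactly that amount. Hence $a$ is optimal at $x$ if and only if it maximizes $Q(x,\cdot)$, and \eqref{eq:sign} becomes \eqref{eq:indexable}.

To identify the MP index, take $\lambda=w(x)$, so that $z=x$. Both $\langle1,x\rangle$ and $\langle0,x\rangle$ are then optimal from $x$, whence
\begin{equation}
\label{eq:fwg}
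f(x,x)=w(x)\,g(x,x).
\end{equation}
If $x\geqslant z_\infty$, neither policy leaves $[0,x]$, so neither intervenes after period~0. If $x<z_\infty$, the first policy intervenes at times $0,k(x),2k(x),\ldots$, and the second does so one period later, because $h(x)>x$. Thus
\begin{equation}
\label{eq:g}
g(x,x)=1\quad(x\geqslant z_\infty),
\qquad
g(x,x)=\frac{1-\beta}{1-\beta^{k(x)}}\quad(x<z_\infty).
\end{equation}
In both cases $g(x,x)>0$, and \eqref{eq:fwg} gives $m(x)=w(x)$.
\end{proof}

\subsection{Piecewise-affine form and the optimal threshold map}
\label{s:map}

For $0\leqslant x<z_\infty$ and $k=k(x)$, only the terms with $t<k$ contribute to \eqref{eq:w}, so
\begin{equation}
\label{eq:affine}
w(x)=r\sum_{t=0}^{k-1}\beta^t\bigl(x-h_t(0)\bigr)
=r\left[\frac{1-\beta^k}{1-\beta}\,(x-z_\infty)+\frac{1-(\beta\rho)^k}{1-\beta\rho}\,z_\infty\right].
\end{equation}
This agrees with \citet[Proposition~4]{nmpg26}. Indeed, $k=1$ gives $rx$ on $[0,p)$. For $k=n+1\geqslant2$, that is, for $h_{n-1}(p)\leqslant x<h_n(p)$, their notation $\Phi_n(p)=\sum_{s<n}\beta^s(1-h_s(p))$ and the identity $h_{s+1}(0)=h_s(p)$ turn the sum into
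\[
\frac{r}{1-\beta}\bigl[(1-\beta^{n+1})x-\beta(1-\beta^n)+\beta(1-\beta)\Phi_n(p)\bigr].
\]

\begin{corollary}[Optimal thresholds]
\label{cor:map}
The $y$-threshold policy is optimal from every initial belief exactly in the following cases: $\lambda<0$ and $y<0$; $\lambda=0$ and $y\leqslant0$; $0<\lambda<w(1)$ and $y=w^{-1}(\lambda)$; $\lambda\geqslant w(1)$ and $y\geqslant1$. For $\lambda\geqslant0$,
\[
w^{-1}(\lambda)=
\begin{cases}
\displaystyle\frac{1-\beta}{1-\beta^k}\Bigl[\frac{\lambda}{r}+\sum_{t=0}^{k-1}\beta^th_t(0)\Bigr],
& w(h_{k-1}(0))\leqslant\lambda<w(h_k(0)),\ k\geqslant1,\\[12pt]
(1-\beta\rho)\lambda/r, & \lambda\geqslant w(z_\infty).
\end{cases}
\]
\end{corollary}

\begin{proof}
By \eqref{eq:loss} and \eqref{eq:sign}, the policy is optimal from every belief if and only if it is passive at all beliefs below $w^{-1}(\lambda)$ and active at all beliefs above it. As $w(0)=0$, this gives the four cases. The formula comes from solving \eqref{eq:affine} and the second line of \eqref{eq:w} for the belief.
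\end{proof}

\section{Long-run average criterion: indexability on the full interval}
\label{s:avg}

Now let $\beta=1$, and let the state space $\mathsf X$ be either $[0,1]$ or the \emph{invariant core} $[0,z_\infty]$. Both sets are preserved by both actions. The objective is
\[
J_\lambda(x,\pi)\triangleq\liminf_{T\to\infty}\frac1T\,\Ex_x^\pi\sum_{t=0}^{T-1}\bigl[R(X(t),A(t))-\lambda A(t)\bigr].
\]
A single action does not affect a long-run average. As in \citet[Section~8]{nmpg26}, the optimal actions in \eqref{eq:indexable} are therefore understood to be the maximizers in
\begin{equation}
\label{eq:acoe}
\eta+b(x)=\max\{r-\lambda+b(p),\ r(1-x)+b(h(x))\},\qquad x\in\mathsf X,
\end{equation}
with $b$ continuous. The average MP index $m^{\mathrm{avg}}(x)$ is the ratio of the limits of $f(x,x)$ and $g(x,x)$ as $\beta\nearrow1$. The next result shows, in particular, that the optimal actions do not depend on which solution of \eqref{eq:acoe} is used.

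\begin{proposition}[Gain and bias]
\label{pro:acoe}
For every $\lambda\in\R$, equation \eqref{eq:acoe} has a solution with $b$ continuous. In any such solution, $\eta$ is the optimal value from every initial belief, policies that always choose maximizers are optimal, and $b$ is determined up to an additive constant.
\end{proposition}

\begin{proof}
Lemma~\ref{lma:oe} with $\beta=1$ supplies a solution. Any continuous solution is bounded and satisfies \eqref{eq:step} with its own $\Delta\geqslant0$. Averaging over $t<T$ gives $J_\lambda(x,\pi)\leqslant\eta$, with equality if $\pi$ always chooses maximizers.

For uniqueness, take two continuous solutions, which necessarily have the same $\eta$. Normalize both to vanish at $p$, and let $e$ be their difference. By \eqref{eq:acoe}, $|e(x)|\leqslant|e(h(x))|$, and iteration gives $|e(x)|\leqslant|e(z_\infty)|$. So it suffices to show that $e(z_\infty)=0$.

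If $\eta\neq r(1-z_\infty)$, the passive term cannot attain the maximum at the fixed point $z_\infty$, so both solutions equal $r-\lambda-\eta$ there. Suppose instead that $\eta=r(1-z_\infty)$. Then $r(1-x)\geqslant\eta$ on $[0,z_\infty]$, and both solutions are at least $r-\lambda-\eta$ everywhere, so the passive term attains the maximum on $[0,z_\infty]$. Hence $e(h_t(p))=e(p)=0$ for all $t$, and $e(z_\infty)=0$ by continuity.
\end{proof}

\begin{theorem}[Average-criterion threshold-indexability]
\label{the:avg}
Under the long-run average criterion, the adherence model is threshold-indexable both on $[0,z_\infty]$ and on $[0,1]$. Its Whittle index is
\[
w(x)=m^{\mathrm{avg}}(x)=
\begin{cases}
\displaystyle r\Bigl[k(x)\,(x-z_\infty)+\frac{1-\rho^{k(x)}}{1-\rho}\,z_\infty\Bigr], & 0\leqslant x<z_\infty,\\[10pt]
\displaystyle\frac{rx}{1-\rho}, & z_\infty\leqslant x\leqslant1.
\end{cases}
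\]
\end{theorem}

\begin{proof}
Proposition~\ref{pro:acoe} and \eqref{eq:sign} give \eqref{eq:indexable} and the optimality of the threshold $w^{-1}(\lambda)$. The formula for $w$ is \eqref{eq:w} at $\beta=1$. As $\beta\nearrow1$, \eqref{eq:g} shows that $g(x,x)$ tends to the positive limit $1$ or $1/k(x)$. Since $w(x)$ is continuous in $\beta\in(0,1]$, \eqref{eq:fwg} yields $m^{\mathrm{avg}}(x)=w(x)$.
\end{proof}

\begin{remark}[Beliefs outside the core]
On $[0,z_\infty]$ this is Theorem~3 of \citet{nmpg26}. Their proof is confined to the core because the average marginal work can vanish outside it, and they give $rx/(1-\rho)$ for $x>z_\infty$ as a vanishing-discount extension. Theorem~\ref{the:avg} shows that this extension is the Whittle index.
\end{remark}

\begin{remark}[Relation to web crawling]
\label{rem:crawl}
Let $\beta\in(0,1]$ and $\kappa\triangleq r/(1-\beta\rho)$, and let $x'=p+\rho(1-a)x$ be the next belief. Direct substitution gives
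\[
R(x,a)=\kappa ax+(r-\kappa\beta p)+\kappa(\beta x'-x).
\]
The middle term is constant and the last one telescopes, so the reward may be replaced by $\kappa ax$. This is the crawling model of \citet{ab18}, which they study on $[p,z_\infty]$. For $p<x<z_\infty$, the index in Theorem~\ref{the:avg} is $r/(1-\rho)$ times their index for unit crawling cost.
\end{remark}

\section{Conclusions}
\label{s:concl}

The Whittle index of the adherence model at belief $z$ is the reward gained by starting at $0$ instead of $z$ when the passive belief is capped at $z$. The series \eqref{eq:W} that expresses this gain also solves the optimality equation, and so it proves threshold-indexability under both criteria. The argument rests on three features of the model: the passive update is an increasing contraction, the passive reward decreases in the belief, and an intervention acts like a passive period at belief $0$. It does not establish the PCL conditions or the metrics of nonoptimal threshold policies, since the theorems do not need them. It does give the optimal discounted value $\eta/(1-\beta)+b(x)$ at every price, which is the single-patient input to the Lagrangian bound for a cohort.

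\end{document}
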